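\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diam}{\operatorname{diam}}

\title{Mixed Moments Determine the Order of Expected Suprema\\ of Heavy-Tailed Weibull Processes}
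\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $0<r<1$, and let $X$ be a random vector in $\R^N$ with independent symmetric Weibull$(r)$ coordinates. The law of $X$ is not determined by its moments, and Hu and Wang showed that the convex-hull bound, which is based on moments of linear forms, can miss the order of $\E\sup_{t\in T}\ip tX$. We prove that the moments nevertheless determine this order. If $T\subset\R^N$ is finite, $|T|\ge2$, and $Y$ has the same mixed moments as $X$ up to total degree $C_r\log|T|$, then
\[
C_r^{-1}\,\E\sup_{t\in T}\ip tX\le \E\sup_{t\in T}\ip tY\le C_r\,\E\sup_{t\in T}\ip tX .
\]
No independence or symmetry is required of $Y$. By duality, $\sup_{t\in T}\ip tx$ lies between two polynomials of degree at most $C_r\log|T|$ whose expectations under $X$ are comparable. The logarithmic order of the degree is optimal, and equality of moments cannot be weakened to comparability of the moments of linear forms.
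\end{abstract}

\section{Introduction and statement of the main results}

For a centered random vector $X$ in $\R^N$ and a bounded set $T\subset\R^N$, write
\[
X_t:=\ip tX,\qquad b_X(T):=\E\sup_{t\in T}X_t .
\]
The standard ways of bounding $b_X(T)$, such as union bounds and chaining, use the law of $X$ through its moments. It is therefore a basic question whether the moments contain enough information to give the order of $b_X(T)$ for every $T$.

For independent symmetric coordinates with light tails, much is known. Two-sided estimates are due to Talagrand for Gaussian variables and for the tails $\exp(-t^r)$, $r\ge1$ (see \cite{Tal}), to Lata{\l}a and Tkocz \cite{LT} for regularly growing moments, and to Bednorz and Lata{\l}a \cite{BL} for random signs. Hu, Wang and Wu \cite{HWW1,HWW2} treated all log-concave tails. In these cases there are vectors $y_k$ such that
\begin{equation}\label{eq:hull}
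T-T\subset\operatorname{conv}\{\pm y_k:k\ge1\},\qquad \norm{X_{y_k}}_{L_{\log(k+2)}}\le C\,b_X(T).
\end{equation}
In other words, a sum of powers of linear forms majorizes the supremum and has an expectation of the correct order.

For the tails $\exp(-t^r)$ with $0<r<1$, Bogucki \cite{Bog} described $b_X(T)$ by means of random permutations, and Lata{\l}a \cite{Lat} asked whether \eqref{eq:hull} still holds. Hu and Wang \cite{HW} proved that it does not. Their result leaves two possibilities. Either \eqref{eq:hull} uses the moments inefficiently, or the moments do not contain the required information. The second possibility is plausible, because $r<1$ is exactly the range in which the symmetric Weibull law is not determined by its moments. We show that the first one is the truth.

We write $\norm{Z}_{L_p}$ for moments of random variables and $\norm u_2$ for the Euclidean norm. The letters $C,c$ denote positive constants that depend only on the parameters $r$ and $M$ of the next definition and may change from line to line.

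\begin{definition}
Let $0<r<1$ and $M\ge1$. A random vector $X$ in $\R^N$ is of \emph{Weibull type} $(r,M)$ if its coordinates are independent and symmetric, and
\begin{equation}\label{eq:type}
M^{-1}p^{1/r}\le\norm{X_i}_{L_p}\le Mp^{1/r},\qquad p\ge1,\ i\le N .
\end{equation}
\end{definition}

Symmetric Weibull$(r)$ variables, defined by $\PP(|X_i|>t)=\exp(-t^r)$, satisfy \eqref{eq:type} with $M=M(r)$.

\begin{definition}
A random vector $Y$ is a \emph{$k$-moment copy} of $X$ if, for every polynomial $P$ of total degree at most $k$, the variable $P(Y)$ is integrable and $\E P(Y)=\E P(X)$.
\end{definition}

By polarization, this means that $\E Y_u^j=\E X_u^j$ for all $u\in\R^N$ and all integers $0\le j\le k$. The coordinates of $Y$ may be dependent and non-symmetric, and their laws may differ from those of $X$.

\begin{theorem}\label{thm:main}
Fix $0<r<1$ and $M\ge1$. There is $C=C(r,M)$ with the following property. Let $X$ be of Weibull type $(r,M)$, let $T\subset\R^N$ be finite with $|T|\ge2$, and let $Y$ be a $k$-moment copy of $X$ with $k\ge C\log|T|$. Then
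\[
C^{-1}b_X(T)\le b_Y(T)\le C\,b_X(T).
\]
\end{theorem}

The dual statement is a substitute for \eqref{eq:hull}. Unlike \eqref{eq:hull}, it also certifies the lower bound.

\begin{theorem}\label{thm:poly}
Let $X$ and $T$ be as in Theorem \ref{thm:main}. There are polynomials $P_-,P_+$ of degree at most $C\log|T|$ such that
\[
P_-(x)\le\max_{t\in T}\ip tx\le P_+(x)\quad(x\in\R^N),
\qquad
C^{-1}\E P_+(X)\le b_X(T)\le C\,\E P_-(X).
\]
\end{theorem}

\begin{remark}
If all mixed moments of $Y$ and $X$ agree, Theorem \ref{thm:main} extends by approximation to every bounded $T$. If $v_1,\dots,v_N$ lie in a normed space of dimension $D$, a $1/2$-net of the dual sphere shows that $\E\norm{\sum_iY_iv_i}$ and $\E\norm{\sum_iX_iv_i}$ are comparable as soon as the moments agree up to degree $CD$.
\end{remark}

Three features of Theorem \ref{thm:main} cannot be improved.

\begin{proposition}\label{prop:sharp}
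Fix $0<r<1$, and let the coordinates of $X$ be independent symmetric Weibull$(r)$ variables. For every $R>1$ the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There is $\delta>0$ such that, for some arbitrarily large finite sets $T$ in suitable dimensions, a $k$-moment copy $Y$ with $k\ge\delta\log|T|$ satisfies $b_Y(T)>R\,b_X(T)$.
\item In a suitable dimension there are a finite set $T$ and a symmetric vector $Y$ with $b_Y(T)>R\,b_X(T)$, although $\norm{X_u}_{L_p}\le\norm{Y_u}_{L_p}\le C\norm{X_u}_{L_p}$ for all $u$ and all even $p\ge2$.
\item For $N=1$ and $T=\{-1,1\}$, some $Y$ has all the moments of $X$ and $b_Y(T)\ne b_X(T)$.
\end{enumerate}
\end{proposition}

By (b), the polynomial $P_+$ cannot in general be a nonnegative combination of even powers of linear forms, since that would give $b_Y(T)/C\le\E P_+(Y/C)\le\E P_+(X)$. This is the obstruction found in \cite{HW}.

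Pairs of polynomials as in Theorem \ref{thm:poly} are called sandwiching polynomials in theoretical computer science. They were constructed for functions of half-spaces under light-tailed laws in \cite{GOWZ,KSV}, with degrees polynomial in the number of half-spaces. Those constructions approximate the given function to any prescribed accuracy. For heavy tails this is impossible already on the line, as Bun and Steinke \cite{BS} showed for the sign function and as (c) shows for $|x|$. Theorem \ref{thm:main} says that the resulting losses do not accumulate with the dimension. To our knowledge it is new even when all moments agree.

Dividing $X_i$ by $\norm{X_i}_{L_2}$ and rescaling $T$ accordingly changes only $M$. We therefore assume in the proofs that $\E X_i^2=1$. Theorem \ref{thm:main} will be deduced from an estimate that treats any two copies in the same way.

\begin{notation}
Put $s:=r/(1-r)$, so that $1/s=1/r-1$. Let $\delta_i:=\max_{t,t'\in T}|t_i-t_i'|$, let $(\delta_i^*)$ be the non-increasing rearrangement of $(\delta_i)$, and let $\diam T$ be the Euclidean diameter. Set
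\[
d=d(T):=\max\Bigl\{\diam T,\ \max_i\delta_i^*\bigl(2\log(ei)\bigr)^{1/s}\Bigr\}.
\]
\end{notation}

\begin{theorem}\label{thm:quant}
Let $X$ and $T$ be as in Theorem \ref{thm:main}, with $\E X_i^2=1$. If $U$ and $V$ are $k$-moment copies of $X$ and $k\ge C\log|T|$, then
\[
b_U(T)\le C\bigl(b_V(T)+d(T)\bigr).
\]
\end{theorem}

The proof starts from the law of the point of $T$ that maximizes $U_t$. We use this law to build partitions of $T$ in which every cell is subgaussian and lies in a box of controlled size. Chaining bounds $b_U(T)$ by two sums associated with these partitions.

The main task is to bound the same sums by $b_V(T)$. Concentration and conditioning on coordinates are not available for $V$. Instead we show that every event that is not too small contains a subevent on which the next increment of the chain is large, on average over the cells. To find this subevent, we integrate a polynomial weight over the event and let the weight depend holomorphically on a parameter. A Bessel-type inequality bounds the resulting function from above on a disc. Its value at the origin is the probability of the event, so it cannot be very small on a whole segment. Iterating gives a decreasing sequence of events along which the increments add up.

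Several ingredients have classical sources. Fixing the law of the index goes back to Fernique (see \cite{Tal,HWW1}), and chaining with information quantities appears in \cite{AAV}. The truncation along the chain is that of Ossiander's bracketing argument \cite{Oss}. Quadratic majorants for truncated variables are in the spirit of Catoni \cite{Cat}. The scan in Section \ref{sec:part} is modeled on the fingerprint method of Kleitman and Winston \cite{KW}; compare also the witnesses of Park and Pham \cite{PP}.

Section \ref{sec:mom} contains the estimates that follow directly from the moments. The partitions are constructed in Section \ref{sec:part}. Sections \ref{sec:upper} and \ref{sec:lower} give the upper and the lower bound. Section \ref{sec:main} completes the proofs of the statements above.

\section{Moment estimates and preliminary reductions}\label{sec:mom}

Moment copies are centered, so we may delete the coordinates with $\delta_i=0$. Put
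\[
m:=|T|,\qquad h:=\log(2em),\qquad \ell:=\lceil C_0h\rceil .
\]
The constant $C_0$ is chosen last, and no other constant in Sections \ref{sec:mom}--\ref{sec:lower} depends on it. We may thus use $Ch\le\ell$ freely. Unless stated otherwise, $V$ is a $13\ell$-moment copy of $X$.

Let $a:=e^2M8^{1/r}$. The \emph{level} of a real number $y$ is the integer
\[
\lambda(y):=\min\bigl\{\ell,\ \max\{1,\lceil(|y|/a)^r\rceil\}\bigr\}.
\]
Set $p_1:=1$ and $p_j(y):=\bigl(y/(a(j/2)^{1/r})\bigr)^{2j}$ for $j\ge2$. The definition of $\lambda$, \eqref{eq:type} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:level}
p_{\lambda(y)}(y)\ge1,\qquad \E X_i^2p_j(X_i)\le Ce^{-4j}.
\end{equation}

We first prove a Bernstein inequality for three truncated sums. The summands need not be independent or centered.

\begin{lemma}\label{lem:bern}
For $w,y\in\R^N$ define
\begin{gather*}
S_w(y):=\sum_iw_iy_i\one_{\{|w_iy_i|\le\lambda(y_i)\}},\qquad
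R_w(y):=\sum_i\lambda(y_i)\min\{1,w_i^2y_i^2\},\\
L_w(y):=\sum_i\bigl(w_i-\min\{1,w_iy_i^2\}\bigr),
\end{gather*}
where the last sum is considered only for $w\in[0,1]^N$. Let $V$ be a $12\ell$-moment copy of $X$, and let $Z$ be one of $S_w(V),R_w(V),L_w(V)$. Then for every integer $1\le j\le\ell$,
\[
\norm Z_{L_{2j}}\le C(\norm w_2^2+j),\qquad
\PP\bigl(|Z|>C(\norm w_2^2+j)\bigr)\le e^{-j}.
\]
\end{lemma}

\begin{proof}
Write $Z=\sum_if_i(V_i)$. Let $\psi(y)$ be $y$, $0$ or $1-y^2$, respectively, so that $\E\psi(X_i)=0$. In each case $|f_i|\le\lambda$, and
\[
|f_i(y)-w_i\psi(y)|\le w_i^2(1+y^4)\lambda(y),\qquad f_i(y)^2\le w_i^2(1+y^4)\lambda(y)^2 .
\]
Since $\lambda(y)\le2n\max\{1,|y|^r/n\}$ for $n\ge1$, we can expand
\[
e^{\zeta f_i(y)}=1+\zeta w_i\psi(y)+\sum_{n\ge1}\zeta^nf_{in}(y),
\]
where
\[
|f_{in}(y)|\le g_{in}(y):=(2e)^nw_i^2(1+y^4)\bigl(1+(y/n^{1/r})^{2n}\bigr).
\]
The polynomial $g_{in}$ has degree at most $6n$, and $\E g_{in}(X_i)\le C_1^nw_i^2$.

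Multiply these expansions and compare the coefficients of $\zeta^{2j}$. This writes $Z^{2j}/(2j)!$ as the sum of the terms
\[
e_{l,I}(V)\prod_{i\in I}f_{in_i}(V_i),\qquad l+\sum_{i\in I}n_i=2j,
\]
where $e_{l,I}(y)$ is the $l$-th elementary symmetric polynomial of $(w_i\psi(y_i))_{i\notin I}$. Put $g:=\prod_{i\in I}g_{in_i}(y_i)$. Both $g$ and $e_{l,I}^2g$ have degree at most $12j$, so their expectations can be computed under $X$. Hence
\[
\E|e_{l,I}(V)|g(V)\le\bigl(\E e_{l,I}^2g\bigr)^{1/2}(\E g)^{1/2}
\le\frac{(C\norm w_2)^l}{\sqrt{l!}}\prod_{i\in I}C_1^{n_i}w_i^2 .
\]
With $\zeta:=j/\bigl(2C_1(j+\norm w_2^2)\bigr)$ we obtain
\[
\frac{\zeta^{2j}\E Z^{2j}}{(2j)!}
\le\sum_{l\ge0}\frac{(C\zeta\norm w_2)^l}{\sqrt{l!}}\prod_i(1+2C_1\zeta w_i^2)\le e^{Cj}.
\]
This proves the moment bound, and Markov's inequality gives the tail bound.
\end{proof}

We now turn to the coordinates that truncation removes. For $x\in(0,1]$ and $z\in(0,1]^N$ put
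\[
\kappa(x):=\min\{x^{-s},\ell\},\qquad\omega(x):=x^2e^{-\kappa(x)},\qquad\Omega(z):=\sum_i\omega(z_i).
\]

\begin{definition}
Let $1\le\gamma\le\ell$. The $i$-th coordinate of $y\in\R^N$ is \emph{$(z,\gamma)$-large} if
\[
z_i|y_i|>a\gamma^{1/s}\lambda(y_i).
\]
The sum of the levels of all such coordinates is denoted by $J_{z,\gamma}(y)$.
\end{definition}

If $\lambda(y_i)=j<\ell$, then $|y_i|\le aj^{1/r}$. Thus the level $j$ of a large coordinate always satisfies
\begin{equation}\label{eq:minlevel}
j\ge\min\{\gamma z_i^{-s},\ell\}\ge\max\{\kappa(z_i),\gamma\}.
\end{equation}

\begin{lemma}\label{lem:large}
\begin{enumerate}[label=\textup{(\alph*)}]
\item For $0<x\le\ell$ we have $\PP(J_{z,\gamma}(V)\ge x)\le\exp\bigl(Ce^{-\gamma}\Omega(z)-x\bigr)$.
\item If $1/(2m)\le p\le1$ and $\PP(E)\le2p$, then $\E J_{z,1}(V)\one_E\le Cp\bigl(\Omega(z)+\log(e/p)\bigr)$.
\item The sum of $z_i|V_i|$ over the $(z,1)$-large coordinates has expectation at most $C\Omega(z)$.
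\end{enumerate}
\end{lemma}

\begin{proof}
For $j\le\ell$ satisfying \eqref{eq:minlevel}, put $G_{ij}(y):=z_i^2y^2p_j(y)$. This polynomial is nonnegative and has degree at most $4j$. If the $i$-th coordinate is large and has level $j$, then $G_{ij}(y_i)\ge z_i|y_i|\ge1$. By \eqref{eq:level} and \eqref{eq:minlevel},
\begin{equation}\label{eq:G}
\sum_je^{2j}\,\E G_{ij}(X_i)\le Ce^{-\gamma}\omega(z_i).
\end{equation}
This gives (c).

If $J_{z,\gamma}(V)\ge x$, some set $I$ of large coordinates has levels $j_i$ with $x\le\sum_{i\in I}j_i\le2\ell$. For fixed $I$ and $(j_i)$, the probability of this event is at most $\prod_{i\in I}\E G_{ij_i}(X_i)$, because the product of these polynomials has degree at most $8\ell$. Summing gives
\[
\PP(J_{z,\gamma}(V)\ge x)\le e^{-x}\prod_i\Bigl(1+\sum_je^j\E G_{ij}(X_i)\Bigr),
\]
and (a) follows from \eqref{eq:G}.

For (b), let $x:=\log(e/p)\in[1,h]$. Since $\omega\le1$, the coordinates can be divided into at most $1+\Omega(z)/x$ groups, each with $\sum\omega(z_i)\le2x$. Let $J$ be the contribution of one group to $J_{z,1}(V)$. By (a), $\PP(J\ge Cx)\le p^2$. Expanding the square and using \eqref{eq:G} gives $\E J^2\le Cx^2$. Therefore
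\[
\E J\one_E\le 2Cxp+p\norm J_{L_2}\le C'xp .
\]
Now sum over the groups.
\end{proof}

The next lemma allows us to fix the large coordinates at a moderate cost.

\begin{lemma}\label{lem:freeze}
Suppose that $\PP(E)\ge e^{-K}$, $K\ge1$ and $K+e^{-\gamma}\Omega(z)\le B\le h$. There are an event $E_1\subset E$, a set $I$ of coordinates and a vector $\hat y$ supported on $I$ such that
\[
\PP(E_1)\ge e^{-CB},\qquad |I|\le\sum_{i\in I}\kappa(z_i)\le CB .
\]
On $E_1$, the set of $(z,\gamma)$-large coordinates of $V$ equals $I$, and $|V_i-\hat y_i|\le1$ for $i\in I$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:large}(a), there is $x=CB<\ell$ such that $E\cap\{J_{z,\gamma}(V)<x\}$ has probability at least $e^{-K}/2$. On this event, record the large coordinates, their levels and their integer parts. A level $j<\ell$ allows at most $Cj^{1/r}$ integer parts. The number of possible records is therefore at most
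\[
e^{4x}\prod_i\Bigl(1+C\sum_{j\ge\gamma z_i^{-s}}j^{1/r}e^{-4j}\Bigr)\le\exp\bigl(4x+Ce^{-\gamma}\Omega(z)\bigr).
\]
Here we used $1\le z_i^2j^{2/s}$ in the inner sum. Let $E_1$ correspond to a most likely record. The bound on $\sum_{i\in I}\kappa(z_i)$ follows from \eqref{eq:minlevel}.
\end{proof}

\section{Partitions adapted to a measure on the index set}\label{sec:part}

Fix a probability measure $\mu$ on $T$ that gives each point mass at least $1/(2m)$. For nonempty $A\subset T$, let $\mu_A$ be the conditional measure on $A$, and let $\bar A$ be its barycenter. Averages with respect to $\mu$ and $\mu_A$ are written $\E_\mu$ and $\E_A$. Put $\xi_n:=2^n/d$.

We construct refining partitions $(\mathcal A_n)_{n\ge0}$ of $T$. Every cell $A\in\mathcal A_n$ will carry a vector $z=z(n,A)\in(0,1]^N$ such that
\begin{align}
\xi_n|t_i-t_i'|&\le z_i &&(t,t'\in A,\ i\le N),\label{eq:box}\\
\xi_n^2\norm{\bar S-\bar A}_2^2&\le\log\bigl(e/\mu_A(S)\bigr)&&(\varnothing\ne S\subset A).\label{eq:subg}
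\end{align}

Start with $\mathcal A_0=\{T\}$ and $z_i=\delta_i/d$. Both properties hold, since $d\ge\diam T$. Moreover $\sum_i\delta_i^2\le m^2d^2$, so the definition of $d$ gives
\begin{equation}\label{eq:start}
\Omega(z(0,T))\le\sum_i(ei)^{-2}+m^2e^{-\ell}\le2 .
\end{equation}

Let $A\in\mathcal A_n$, and write $z=z(n,A)$ and $\kappa_i=\kappa(z_i)$. We subdivide $A$ in two stages. The construction involves a large constant $\kappa_*>2^s$, which is fixed in Proposition \ref{prop:step}.

\emph{The scan.} The $i$-th \emph{symbol} of $t\in A$ is an integer nearest to $2\xi_n(t_i-\bar A_i)/z_i$. It belongs to $\{-2,\dots,2\}$. Start from the single piece $A$ and treat $i=1,\dots,N$ in turn. For each current piece $D$, let $p$ be the $\mu_D$-probability that the $i$-th symbol is nonzero.
\begin{itemize}
\item If $z_i>1/2$, or if $z_i\le1/2$ and $p\le e^{-\kappa(2z_i)}$, split $D$ according to the symbol and keep the value $z_i$. If in addition $\kappa_i\ge\kappa_*$, call $i$ \emph{marked} on the new pieces with nonzero symbol, and let $\sigma_i$ be the sign of that symbol.
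\item Otherwise leave $D$ intact and replace $z_i$ by $2z_i$ on $D$.
\end{itemize}
In both cases \eqref{eq:box} holds for the coordinate $i$ with $\xi_{n+1}$ in place of $\xi_n$.

\emph{The second stage.} As long as a piece $D$ has a subset $S$ that violates \eqref{eq:subg} with $D$ and $\xi_{n+1}$ in place of $A$ and $\xi_n$, replace $D$ by $S$ and $D\setminus S$. The new pieces inherit the vector and the marks of $D$. The final pieces are the cells of $\mathcal A_{n+1}$ contained in $A$.

Let $A_n(t)$ be the cell of $\mathcal A_n$ containing $t$, and let $\pi_n(t)$ be its barycenter. Let $F_n(t)$ be the set of coordinates marked on the pieces containing $t$ during the subdivision of $A_n(t)$. Define
\begin{gather*}
q_n(t):=\sum_{i\in F_n(t)}\kappa\bigl(z_i(n,A_n(t))\bigr),\qquad
D_n:=\E_\mu\norm{t-\pi_n(t)}_2^2,\\
\Omega_n:=\E_\mu\Omega\bigl(z(n,A_n(t))\bigr),\qquad
H_n:=\sum_{A\in\mathcal A_n}\mu(A)\log\frac1{\mu(A)} .
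\end{gather*}
The two sums that govern the proof are
\[
\Gamma:=\sum_{n\ge0}\xi_nD_n,\qquad\Gamma':=\sum_{n\ge0}\xi_n^{-1}\E_\mu q_n .
\]
By \eqref{eq:subg}, $\xi_n^2\norm{t-\pi_n(t)}_2^2\le h$. Hence all cells are eventually singletons, and both sums are finite.

\begin{lemma}\label{lem:part}
Let $A\in\mathcal A_n$, with $z$ and $\kappa_i$ as above. If $t\in A$ and $i\in F_n(t)$, then
\begin{equation}\label{eq:mark}
\kappa_i=z_i^{-s},\qquad\sigma_i\xi_n(t_i'-\bar A_i)\ge z_i/4\quad\text{for all }t'\in A_{n+1}(t).
\end{equation}
For every set $S$ of coordinates,
\begin{equation}\label{eq:spread}
\mu_A\{t:S\subset F_n(t)\}\le\exp\Bigl(-2^{-s}\sum_{i\in S}\kappa_i\Bigr).
\end{equation}
In particular $q_n\le2^sh$. Finally,
\begin{equation}\label{eq:sums}
\sum_{n\ge0}\frac{\Omega_n}{\xi_n}\le4d+64\Gamma,\qquad
\sum_{n\ge0}\frac{H_n}{\xi_n}\le C(d+\Gamma+\Gamma').
\end{equation}
\end{lemma}

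\begin{proof}
Consider a split in the scan with $p>0$. Then $p\ge1/(2m)$. Either $z_i>1/2$ or $\kappa(2z_i)\le\log(1/p)<h$. In both cases $z_i^{-s}\le2^sh<\ell$, so $\kappa_i=z_i^{-s}$. Together with the definition of the symbols, this proves \eqref{eq:mark}.

If marks are made, then $z_i<1/2$, and hence $p\le\exp(-2^{-s}\kappa_i)$. Conditioning on the successive pieces gives \eqref{eq:spread}. Taking $S=F_n(t)$ gives $q_n(t)\le2^sh$.

When $z_i$ is doubled, $\omega(2z_i)\le4z_i^2p$. By Chebyshev's inequality, the average of $p$ over the current pieces of $A$ is at most $16\xi_n^2z_i^{-2}\E_A(t_i-\bar A_i)^2$. Thus
\[
\Omega_{n+1}\le\Omega_n+64\xi_n^2D_n .
\]

A split in the scan has conditional entropy at most
\[
p\log(4e/p)\le p\log\bigl(4/\omega(z_i)\bigr)+\omega(z_i)\le Cp\kappa_i+\omega(z_i).
\]
If $\kappa_i<\kappa_*$, then $p\kappa_i\le C\omega(z_i)$. If $\kappa_i\ge\kappa_*$, then $p$ is the conditional probability of a mark. So the scan increases the entropy by at most $C(\E_\mu q_n+\Omega_n)$.

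A split in the second stage increases the entropy by at most
\[
\mu(S)\log\bigl(e/\mu_D(S)\bigr)<\xi_{n+1}^2\mu(S)\norm{\bar S-\bar D}_2^2 .
\]
It lowers the mean squared distance to the barycenters by at least $\mu(S)\norm{\bar S-\bar D}_2^2$. Altogether,
\[
H_{n+1}\le H_n+C(\E_\mu q_n+\Omega_n)+4\xi_n^2D_n .
\]
Divide the two recursions by $\xi_n$, sum over $n$, and use \eqref{eq:start} and $H_0=0$. This gives \eqref{eq:sums}.
\end{proof}

\section{Expected suprema along the partitions}\label{sec:upper}

We now show that $\Gamma$ and $\Gamma'$ control any moment copy evaluated at a random index whose law is dominated by $2\mu$.

\begin{proposition}\label{prop:upper}
Let $\tau$ be a random point of $T$, jointly distributed with $V$, such that $\PP(\tau=t)\le2\mu(\{t\})$ for all $t$. Then $\E\ip\tau V\le C(d+\Gamma+\Gamma')$.
\end{proposition}

\begin{proof}
Fix $t\in T$ and $y\in\R^N$. Put
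\[
z^n:=z(n,A_n(t)),\qquad u^n:=\xi_n\bigl(\pi_{n+1}(t)-\pi_n(t)\bigr).
\]
Then $|u_i^n|\le z_i^n\le z_i^{n+1}\le2z_i^n$. Let $n_i\le\infty$ be the first $n$ for which the $i$-th coordinate of $y$ is $(z^n,1)$-large. It remains large for all later $n$. We have
\[
(t_i-\bar T_i)y_i=\sum_{n<n_i}\frac{u_i^ny_i}{\xi_n}+\bigl(t-\pi_{n_i}(t)\bigr)_iy_i,
\]
where the last term is absent if $n_i=\infty$. If $1\le n_i<\infty$, the coordinate was not large at the previous step, so this term is at most $2a\lambda(y_i)/\xi_{n_i}$. For each $n$ we also have
\[
\sum_{i:\,n_i>n}u_i^ny_i\le aS_{u^n/a}(y)+aJ_{z^n,1}(y).
\]
It follows that
\[
\ip{t-\bar T}y\le d\sum_{i:\,n_i=0}z_i^0|y_i|+a\sum_{n\ge0}\frac{|S_{u^n/a}(y)|+3J_{z^n,1}(y)}{\xi_n}.
\]

Take $t=\tau$ and $y=V$. By Lemma \ref{lem:large}(c) and \eqref{eq:start}, the first term has expectation at most $Cd$. The vector $u^n$ is constant on each $A\in\mathcal A_{n+1}$. H\"older's inequality and Lemma \ref{lem:bern} with $j=\lceil\log(e/\mu(A))\rceil$ give
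\[
\E|S_{u^n/a}(V)|\one_{\{\tau\in A\}}\le C\mu(A)\bigl(\norm{u^n}_2^2+\log(e/\mu(A))\bigr).
\]
The sum over $A$ is at most $C(\xi_n^2D_n+H_{n+1}+1)$. In the same way, Lemma \ref{lem:large}(b) bounds the expectation of $J_{z^n,1}(V)$ by $C(\Omega_n+H_n+1)$. The claim now follows from \eqref{eq:sums} and $\E V=0$.
\end{proof}

\section{Large increments inside a prescribed event}\label{sec:lower}

In this section we prove that $\Gamma+\Gamma'\le C(b_V(T)+d)$. The following lemma takes the place of concentration. It says that polynomial weights with small mutual correlations cannot, on average, avoid a given event.

\begin{lemma}\label{lem:bessel}
Let $v$ range over a finite probability space whose atoms have mass at least $1/(2m)$. For each $v$, let $P_v(\zeta)$ be a polynomial in $\zeta\in\mathbb C$ whose coefficients are square-integrable random variables, with $P_v(0)=1$. Assume that $\chi_v\ge0$ and
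\[
\E_{v'}\bigl|\E P_v(\zeta)\overline{P_{v'}(\zeta)}\bigr|\le e^{\chi_v}\qquad\text{whenever }|\zeta|=3 .
\]
Let $\PP(E)\ge e^{-K}$ with $K\ge1$. Then there are $\zeta_v\in[1/2,1]$ and $\Delta_v\ge1$ such that
\[
|\E\one_EP_v(\zeta_v)|\ge e^{-\Delta_v},\qquad
\E_v\Delta_v\le C(K+\E_v\chi_v),\qquad
\Delta_v\le C(K+\chi_v+h).
\]
\end{lemma}

\begin{proof}
Put $\Phi_v(\zeta):=\E\one_EP_v(\zeta)$. We first prove Selberg's form of Bessel's inequality (see \cite{Bom}). Fix $|\zeta|=3$, and set
\[
\alpha_v:=e^{-\chi_v}\overline{\Phi_v(\zeta)},\qquad\Sigma:=\E_ve^{\chi_v}|\alpha_v|^2,\qquad W:=\E_v\alpha_vP_v(\zeta).
\]
The inequality $2|\alpha_v\alpha_{v'}|\le|\alpha_v|^2+|\alpha_{v'}|^2$ gives $\E|W|^2\le\Sigma$. Since $\Sigma=\E\one_EW$, we get $\Sigma\le1$.

Let $I_v$ be the mean of $|\Phi_v|^2$ on the circle $|\zeta|=3$. We have shown that $\E_ve^{-\chi_v}I_v\le1$. By Cauchy's formula, $|\Phi_v|\le3I_v^{1/2}$ on the disc $|\zeta|\le2$. Apply the two-constants theorem \cite[Section 4.3]{Ran} in $\{|\zeta|<2\}\setminus[1/2,1]$. If $\varrho>0$ is the harmonic measure of the segment seen from the origin, then
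\[
-K\le\log\Phi_v(0)\le\varrho\log\max_{[1/2,1]}|\Phi_v|+(1-\varrho)\log\bigl(3I_v^{1/2}\bigr).
\]
We may therefore take $\Delta_v=C\bigl(K+\chi_v+\log(1+e^{-\chi_v}I_v)\bigr)$. The last logarithm has mean at most $\log2$ and is always at most $\log(1+2m)\le h$.
\end{proof}

Fix integers $n\ge0$ and $L\ge1$, and a cell $A\in\mathcal A_n$. Write $z=z(n,A)$ and $\kappa_i=\kappa(z_i)$. Let $A'\subset A$ be a cell of $\mathcal A_{n+L}$, regarded as random with law $\mu_A$, and put
\[
u:=\xi_n(\bar{A'}-\bar A).
\]
Applied to half-spaces, \eqref{eq:subg} shows that $\mu_A\{t:\xi_n\ip{t-\bar A}w>x\}\le e^{1-x^2}$ for unit vectors $w$ and $x\ge0$. Using also \eqref{eq:box} and Jensen's inequality, we get
\begin{equation}\label{eq:u}
\E_Au=0,\qquad|u_i|\le z_i,\qquad\norm u_2^2\le h,\qquad\E_Ae^{\ip wu}\le e^{C\norm w_2^2}\quad(w\in\R^N).
\end{equation}

We consider two settings, one for $\Gamma$ and one for $\Gamma'$:
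\begin{align*}
&\text{(I)}&&0<\eps\le\eps_0,&&Q_n:=\eps^2\norm u_2^2,&&\beta_n:=\eps^3\Omega(z);\\
&\text{(II)}&&\eps=1,&&Q_n:=q_n,&&\beta_n:=\Omega(z)+\xi_n^2\E_A\norm{t-\bar A}_2^2 .
\end{align*}
In (I) we assume that $3\log(1/\eps)\le\ell$. In both settings $Q_n$ depends only on $A'$, and $Q_n\le2^sh$.

\begin{proposition}\label{prop:step}
The constants $\eps_0$ and $\kappa_*$ can be chosen so that the following holds in both settings. Suppose that
\[
\PP(E)\ge e^{-K},\qquad K\ge1,\qquad B:=K+\beta_n\le h .
\]
Then to each $A'$ one can assign an event $E'\subset E$ and numbers $K'\ge1$ and $g\in\R$ such that
\[
\PP(E')\ge e^{-K'},\qquad\eps\ip uV\ge g\ \text{ on }E',
\]
and
\[
\E_Ag\ge c\,\E_AQ_n-CB,\qquad\E_AK'\le C(B+\E_AQ_n).
\]
The constants $c$ and $C$ do not depend on $\eps$ or $L$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:freeze}, with $\gamma=3\log(1/\eps)$ in setting (I) and $\gamma=1$ in setting (II). The resulting $E_1$, $I$ and $\hat y$ do not depend on $A'$. On $E_1$,
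\begin{equation}\label{eq:frozen}
\ip uV\ge\ip u{\hat y}-CB+\sum_{i\notin I}u_iV_i,\qquad\text{and}\qquad\E_A\ip u{\hat y}=0 .
\end{equation}
It remains to make the last sum large on a subevent of $E_1$.

\medskip
\emph{Setting \textup{(I)}: the weight.} Let $w$ be $u$ with the coordinates in $I$ replaced by zero, and put $p:=\norm w_2^2$. Then $\norm u_2^2-CB\le p\le\norm u_2^2$. Let $P(\zeta)$ be the Taylor polynomial of degree $\ell$ in $\zeta$ of $\prod_i(1+\zeta\eps w_iV_i)$.

Let $P'$ and $w'$ correspond to a second cell. Then $\E P(\zeta)\overline{P'(\zeta)}$ is the Taylor polynomial of degree $\ell$ of $x\mapsto\prod_i(1+x\eps^2w_iw_i')$, evaluated at $x=|\zeta|^2$. For $|\zeta|=3$ and $\eps\le1/3$, the factors are nonnegative, and the omitted terms add up to at most $\sum_{l>\ell}h^l/l!\le1$ in absolute value. Hence
\[
\bigl|\E P(\zeta)\overline{P'(\zeta)}\bigr|\le1+\exp\bigl(9\eps^2\ip w{w'}\bigr).
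\]
By \eqref{eq:u}, Lemma \ref{lem:bessel} applies with $\chi=1+C\eps^4p$. It gives $\zeta\in[1/2,1]$ and $\Delta\in[1,Ch]$, depending on $A'$, such that
\begin{equation}\label{eq:DeltaI}
|\E\one_{E_1}P(\zeta)|\ge e^{-\Delta},\qquad\E_A\Delta\le C(B+\eps^4\E_Ap).
\end{equation}

Since $\E P(\zeta)^2\le e^{\eps^2p}$, the Cauchy--Schwarz inequality gives
\[
\PP\bigl(E_1\cap\{|P(\zeta)|\ge e^{-\Delta}/2\}\bigr)\ge\tfrac14e^{-2\Delta-\eps^2p}\ge4e^{-j},
\qquad j:=\lceil2\Delta+\eps^2p\rceil+3 .
\]
Note that $j\le Ch$. By Lemma \ref{lem:bern}, this event has a subevent $E'$ of probability at least $e^{-j}$ on which
\begin{equation}\label{eq:three}
|S_{\zeta\eps w}(V)|+R_{\zeta\eps w}(V)+|L_{(\eps w_i^2)_i}(V)|\le Cj .
\end{equation}
Put $K':=j$.

\emph{Setting \textup{(I)}: the increment.} We work on $E'$. Let $x_i:=\zeta\eps w_iV_i$ and $\eta:=\eps a\gamma^{1/s}$. Then $\eps\le\eta$, and $\eta\to0$ as $\eps\to0$, so we may assume that $\eta\le1$. No coordinate outside $I$ is large, and hence $|x_i|\le\eta\lambda(V_i)$. Therefore \eqref{eq:three} implies
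\[
\Bigl|\sum_ix_i\Bigr|+\sum_i\min\{|x_i|,x_i^2\}\le Cj,\qquad
\sum_i|x_i|\one_{\{|x_i|>1\}}\le C\eta j,
\]
as well as
\[
\sum_i\min\{1,x_i^2\}\ge\frac\eps4\sum_i\min\{1,\eps w_i^2V_i^2\}\ge\frac{\eps^2p}4-C\eps j .
\]

For complex $v$ we have $\log|1+v|\le\operatorname{Re}v+2\min\{|v|,|v|^2\}$. Thus $|\prod_i(1+vx_i)|\le e^{Cj}$ when $|v|=e$. By Cauchy's estimates, $P(\zeta)$ differs from $\prod_i(1+x_i)$ by at most $e^{Cj-\ell}\le e^{-\Delta}/4$. Consequently
\[
\prod_i|1+x_i|\ge e^{-\Delta}/4 .
\]
For real $x$ we have $\log|1+x|\le x-\frac14\min\{1,x^2\}+3|x|\one_{\{|x|>1\}}$. Summing over $i$ gives
\[
\sum_ix_i\ge\frac{\eps^2p}{16}-\Delta-\log4-C\eta j\ge\frac{\eps^2p}{32}-C\Delta,
\]
provided that $\eps_0$ is small. Hence $\eps\ip wV\ge\eps^2p/32-C\Delta$. In view of \eqref{eq:frozen} and \eqref{eq:DeltaI}, this proves the assertion for small $\eps_0$.

\medskip
\emph{Setting \textup{(II)}: the weight.} The constants in this part do not depend on $\kappa_*$. Let $F$ be the value of $F_n$ on $A'$ with the coordinates in $I$ removed. Then
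\begin{equation}\label{eq:F}
\sum_{i\in F}\kappa_i\ge q_n-CB,\qquad|F|\le q_n/\kappa_* .
\end{equation}

We first construct a polynomial density that pushes one coordinate in the direction $\sigma_i$. Fix an integer $j\ge1$, and let $\rho:=\norm{X_i}_{L_{2j}}$. The function $x\mapsto\E|X_i/\rho|^x$ is log-convex, equals $1$ at $2j$, and is at most $\vartheta^{-2j}$ at $4j$, where $\vartheta=\vartheta(r,M)\in(0,1)$. Hence it is at least $\vartheta^x$ at $2j-x$, for $0\le x\le2j$. By symmetry and the binomial formula,
\[
Z:=\E(1+X_i/\rho)^{2j}\ge\tfrac12(1+\vartheta)^{2j}.
\]
Define
\[
\phi_{i,\zeta}(y):=(1-\zeta)^j+\bigl(1-(1-\zeta)^j\bigr)\frac{(1+\sigma_iy/\rho)^{2j}}Z .
\]
Then $\phi_{i,0}=1$, $\E\phi_{i,\zeta}(X_i)=1$, and $\norm{\phi_{i,\zeta}(X_i)}_{L_2}\le e^{C_2j}$ for $|\zeta|\le3$, where $C_2\ge1$.

Say that the $i$-th coordinate \emph{fails} at $y$ if $\sigma_iy<\vartheta\rho/2$. For $\zeta\in[1/2,1]$ the polynomial $\phi_{i,\zeta}$ is nonnegative. On the failure set it is bounded by
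\[
\tilde\phi_i(y):=2^{-j}+\frac{(1+\vartheta/2)^{2j}+(y/\rho)^{2j}}Z,
\qquad\text{and}\qquad\E\tilde\phi_i(X_i)\le5e^{-c_1j}.
\]

For $i\in F$ we use this construction with $j=j_i:=\lfloor2^{-s}\kappa_i/(2C_2)\rfloor$. If $\kappa_*$ is large, then $j_i\ge c\kappa_i$. The weight
\[
P(\zeta):=\prod_{i\in F}\phi_{i,\zeta}(V_i)
\]
has degree at most $h$ in $V$. Let $P'$ and $F'$ correspond to a second cell. For $|\zeta|\le3$,
\[
\bigl|\E P(\zeta)\overline{P'(\zeta)}\bigr|\le\exp\Bigl(2^{-s}\sum_{i\in F\cap F'}\kappa_i\Bigr).
\]
Sum over the possible values of $F\cap F'$ and use \eqref{eq:spread}. This shows that the average over the second cell is at most $2^{|F|}$. Lemma \ref{lem:bessel} gives $\zeta\in[1/2,1]$ and $\Delta\in[1,Ch]$ with
\begin{equation}\label{eq:DeltaII}
\widetilde\PP(E_1)\ge e^{-\Delta},\qquad\E_A\Delta\le C(B+\E_A|F|),
\end{equation}
where $\widetilde\PP$ is the probability measure with density $P(\zeta)$ with respect to $\PP$.

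\emph{Setting \textup{(II)}: the increment.} Let $W$ be the sum of $j_i$ over those $i\in F$ that fail at $V_i$. Then
\[
\E P(\zeta)e^{c_1W}\le\E\prod_{i\in F}\bigl(\phi_{i,\zeta}(V_i)+e^{c_1j_i}\tilde\phi_i(V_i)\bigr)\le6^{|F|}.
\]
Let $w$ be $u/a$ with the coordinates in $I\cup F$ replaced by zero. On $E_1$ we have $\ip wV=S_w(V)$. Under $\widetilde\PP$, the vector $(V_i)_{i\notin F}$ is a $12\ell$-moment copy of $(X_i)_{i\notin F}$, so Lemma \ref{lem:bern} applies to it. Hence there is $E'\subset E_1$ with $\widetilde\PP(E')\ge e^{-\Delta}/2$ on which
\[
W\le C(\Delta+|F|),\qquad|\ip wV|\le C(\norm u_2^2+\Delta).
\]
Since $\E P(\zeta)^2\le e^{q_n}$, the Cauchy--Schwarz inequality shows that we may take $K':=2\Delta+q_n+2$.

If $i\in F$ does not fail, then \eqref{eq:mark} and \eqref{eq:type} give
\[
u_iV_i\ge cz_ij_i^{1/r}\ge c'z_i\kappa_i^{1/r}=c'\kappa_i .
\]
If it fails, we use that it is not large. The inequality $z_i|V_i|\le a\lambda(V_i)$ forces $|V_i|\le Cz_i^{-1/(1-r)}$, and so $|u_iV_i|\le C\kappa_i\le C'j_i$. By \eqref{eq:F}, on $E'$ we obtain
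\[
\sum_{i\notin I}u_iV_i\ge cq_n-C\bigl(B+\norm u_2^2+\Delta+|F|\bigr).
\]
Note that $\E_A\norm u_2^2\le B$. Combining the last bound with \eqref{eq:frozen}, \eqref{eq:F} and \eqref{eq:DeltaII}, we get $\E_Ag\ge(c-C/\kappa_*)\E_Aq_n-CB$. A sufficiently large $\kappa_*$ completes the proof.
\end{proof}

Each application of Proposition \ref{prop:step} multiplies the cost $K$ by a constant. We offset this by applying it only at every $L$-th scale.

\begin{proposition}\label{prop:lower}
We have $\Gamma+\Gamma'\le C\bigl(b_V(T)+d\bigr)$.
\end{proposition}

\begin{proof}
Work in either setting. Fix $0\le n_0<L$, and let $n$ run over $n_0,n_0+L,n_0+2L,\dots$. Let $n_1$ be such an index at which all cells are singletons.

We define events $E^{(n)}$ and numbers $K_n$ that depend only on $A_n(t)$. Start with $K_{n_0}:=1$ and
\[
E^{(n_0)}:=\Bigl\{\max_{t'\in T}\ip{t'-\pi_{n_0}(t)}V\le2b_V(T)\Bigr\}.
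\]
The maximum is nonnegative and has mean $b_V(T)$, so this event has probability at least $1/2$. Given $E^{(n)}$ and $K_n$, put $B_n:=K_n+\beta_n$. Stop if $B_n>h$ or $n=n_1$. Otherwise apply Proposition \ref{prop:step}, and call its output $E^{(n+L)}$, $K_{n+L}$ and $g_n$. Let $\nu=\nu(t)$ be the index at which we stop.

The event $E^{(\nu)}$ is nonempty and is contained in all the previous ones. Also $\pi_\nu(t)\in\operatorname{conv}T$. Evaluating $V$ at a point of $E^{(\nu)}$, we find that for every $t$,
\[
\sum_{n<\nu}\frac{g_n}{\xi_n}\le\eps\ip{\pi_\nu(t)-\pi_{n_0}(t)}V\le2b_V(T).
\]
Moreover $\sum_{n\ge\nu}Q_n/\xi_n\le CB_\nu/\xi_\nu$. Indeed, the left side vanishes if $\nu=n_1$, and otherwise $Q_n\le2^sh\le2^sB_\nu$.

Set
\[
\mathcal Q:=\E_\mu\sum_n\frac{Q_n}{\xi_n},\qquad
\mathcal B:=\E_\mu\sum_{n\le\nu}\frac{B_n}{\xi_n},\qquad
\mathcal R:=\E_\mu\sum_n\frac{\beta_n}{\xi_n}.
\]
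These quantities are finite. The two estimates of Proposition \ref{prop:step} give
\[
c\mathcal Q\le2b_V(T)+C\mathcal B,\qquad
\mathcal B\le d+\mathcal R+C2^{-L}(\mathcal B+\mathcal Q).
\]
For a large constant $L$, independent of $\eps$, it follows that $\mathcal Q\le C(b_V(T)+d+\mathcal R)$. We now sum this inequality over $0\le n_0<L$.

In setting (I), orthogonality of martingale increments gives $\E_\mu Q_n=\eps^2\xi_n^2(D_n-D_{n+L})$. Since $\sum_{n\ge0}\xi_nD_{n+L}\le\Gamma/2$, \eqref{eq:sums} yields
\[
\eps^2\Gamma\le C\bigl(b_V(T)+d+\eps^3\Gamma\bigr).
\]
Fixing a small constant $\eps$, we get $\Gamma\le C(b_V(T)+d)$. In setting (II), \eqref{eq:sums} yields $\Gamma'\le C(b_V(T)+d+\Gamma)$.
\end{proof}

\section{Proofs of the main theorems and their optimality}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:quant}]
Fix $C_0$ large enough for all the preceding arguments, and suppose that $k\ge13\ell$. Let $\tau$ maximize $\ip tU$ over $T$. Let $\mu$ be the average of the law of $\tau$ and the uniform measure on $T$. Apply Proposition \ref{prop:upper} to $U$ and Proposition \ref{prop:lower} to $V$. The partitions do not depend on the copy, so
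\[
b_U(T)\le C(d+\Gamma+\Gamma')\le C'\bigl(b_V(T)+d\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have to remove the term $d(T)$. Let $V$ be $X$ or $Y$. Since $\E V_u^2=\norm u_2^2$ and $\E V_u^4\le C\norm u_2^4$, H\"older's inequality gives $\E|V_u|\ge c\norm u_2$. As $b_V(T)\ge\frac12\E|V_{t-t'}|$ for $t,t'\in T$, we get
\begin{equation}\label{eq:diam}
\delta_1^*\le\diam T\le C\,b_V(T).
\end{equation}

Condition on $(|X_i|)$ and average over all signs except the one at a maximizer of $\delta_i|X_i|$. Jensen's inequality then gives $b_X(T)\ge\frac12\E\max_i\delta_i|X_i|$. By \eqref{eq:type} and the Paley--Zygmund inequality, $\PP(|X_i|\ge cp^{1/r})\ge e^{-Cp}$ for $p\ge1$. Hence $b_X(T)\ge c\delta_i^*(\log(ei))^{1/r}$ for every $i$, that is,
\[
\delta_i^*(\log(ei))^{1/s}\le\frac{C\,b_X(T)}{\log(ei)} .
\]
Use this bound for large $i$ and \eqref{eq:diam} for the remaining indices. For every $\eta>0$ we obtain
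\[
d(T)\le\eta\,b_X(T)+C(r,M,\eta)\,b_V(T).
\]
Theorem \ref{thm:quant} with $(U,V)=(Y,X)$ now gives the upper bound for $b_Y(T)$. With $(U,V)=(X,Y)$ and $\eta$ small, it gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Take $k=\lceil C\log|T|\rceil\ge2$ as in Theorem \ref{thm:main}. Let $\mathcal M$ be the convex set of all vectors of mixed moments of degrees $1,\dots,k$ of laws on $\R^N$. The moment vector $v_X$ of $X$ is an interior point of $\mathcal M$. Otherwise a supporting hyperplane would give a nonzero polynomial $P\ge0$ with $\E P(X)=0$, which is impossible because the $X_i$ are independent and have infinite supports.

For $v\in\mathcal M$, let $\Psi(v)$ be the supremum of $\E\max_{t\in T}\ip tY$ over all $Y$ with moment vector $v$. The function $\Psi$ is finite and concave, so it has an affine majorant that agrees with it at $v_X$. Evaluating this majorant at the moment vectors of point masses gives a polynomial $P_+(x)\ge\max_{t\in T}\ip tx$ of degree at most $k$. By Theorem \ref{thm:main}, $\E P_+(X)=\Psi(v_X)\le Cb_X(T)$. The same argument with the infimum in place of the supremum gives $P_-$.
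\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
For (a) and (b) we use a small set of sign vectors, as in \cite{HW}, but we take a linear code instead of a random set. Let $k$ be even and $N>k$. By greedy selection, there are $v_1,\dots,v_N\in\mathbb F_2^D$, with $2^D\le2(eN/k)^k$, any $k$ of which are linearly independent. For $x$ uniform in $\mathbb F_2^D$, the signs $\eps_i:=(-1)^{v_i\cdot x}$ are uniform and $k$-wise independent. Take them independent of $X$, and let $T$ be the range of $\eps=(\eps_i)$. Then $2^k\le|T|\le2(eN/k)^k$. Conditioning on $(|X_i|)$ gives
\begin{equation}\label{eq:code}
b_X(T)\le\sqrt{2\log|T|}\;\E\norm X_2\le C\sqrt{Nk\log(eN/k)} .
\end{equation}

(a) The vector $Y=(\eps_i|X_i|)_i$ is a $k$-moment copy of $X$, and $b_Y(T)\ge cN$. Take $N=nk$ with a fixed integer $n\ge2$. Then $k\ge\log|T|/\log(2en)$, while $b_Y(T)/b_X(T)\ge c\sqrt{n/\log(en)}$. Choose $n$ large, and then let $k\to\infty$.

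(b) Take $N=\lfloor k^{1/r}\rfloor$ and $Y=X+\eps$. Replacing $\eps$ by $\pm\eps$ with an independent sign makes $Y$ symmetric, so we do this and enlarge $T$ to $T\cup(-T)$. The estimate \eqref{eq:code} remains valid. Jensen's inequality gives $\norm{Y_u}_{L_p}\ge\norm{X_u}_{L_p}$ and $b_Y(T)\ge N$.

For even $p\le k$, the moment $\norm{\ip u\eps}_{L_p}$ is the same as for independent signs, and so it is at most $C\norm{X_u}_{L_p}$. For $p>k$,
\[
\norm{\ip u\eps}_{L_p}\le N\max_i|u_i|\le p^{1/r}\max_i|u_i|\le C\norm{X_u}_{L_p}.
\]
By \eqref{eq:code}, $b_Y(T)/b_X(T)\to\infty$ as $k\to\infty$.

(c) We use a classical perturbation of Stieltjes type. Let $\theta:=\pi r/2$. For $p\ge0$, the Gamma integral gives
\[
\int_0^\infty x^{p/r}e^{-x}\sin(x\tan\theta-\theta)\,dx
=(\cos\theta)^{1+p/r}\sin(\pi p/2)\int_0^\infty x^{p/r}e^{-x}\,dx .
\]
The right side vanishes for even $p$ and is positive for $p=1$. Let $Y$ be symmetric, with $|Y|^r$ having density $e^{-x}\bigl(1+\sin(x\tan\theta-\theta)\bigr)$ on $(0,\infty)$. Then $Y$ has the same moments as $X$, and $\E|Y|>\E|X|$.
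\end{proof}

\begin{thebibliography}{99}

\bibitem{AAV} Asadi, A.~R., Abbe, E., and Verd\'u, S. Chaining mutual information and tightening generalization bounds. \emph{Advances in Neural Information Processing Systems} 31 (2018).

\bibitem{BL} Bednorz, W. and Lata{\l}a, R. On the boundedness of Bernoulli processes. \emph{Ann. of Math.} 180 (2014), 1167--1203.

\bibitem{Bog} Bogucki, R. Suprema of canonical Weibull processes. \emph{Statist. Probab. Lett.} 107 (2015), 253--263.

\bibitem{Bom} Bombieri, E. A note on the large sieve. \emph{Acta Arith.} 18 (1971), 401--404.

\bibitem{BS} Bun, M. and Steinke, T. Weighted polynomial approximations: limits for learning and pseudorandomness. \emph{Proceedings of APPROX/RANDOM} (2015).

\bibitem{Cat} Catoni, O. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 48 (2012), 1148--1185.

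\bibitem{GOWZ} Gopalan, P., O'Donnell, R., Wu, Y., and Zuckerman, D. Fooling functions of halfspaces under product distributions. arXiv:1001.1593 (2010).

\bibitem{HW} Hu, X. and Wang, H. Failure of convex-hull bounds under log-convex tails. arXiv:2607.00538 (2026).

\bibitem{HWW1} Hu, X., Wang, H., and Wu, X. Majorizing measures for canonical processes with log-concave tails. arXiv:2609.13959 (2026).

\bibitem{HWW2} Hu, X., Wang, H., and Wu, X. The decomposition theorem for canonical processes with log-concave tails. arXiv:2609.24301 (2026).

\bibitem{KW} Kleitman, D.~J. and Winston, K.~J. On the number of graphs without 4-cycles. \emph{Discrete Math.} 41 (1982), 167--172.

\bibitem{KSV} Klivans, A.~R., Stavropoulos, K., and Vasilyan, A. Sandwiching polynomials for geometric concepts with low intrinsic dimension. arXiv:2602.24178 (2026).

\bibitem{Lat} Lata{\l}a, R. Bounding suprema of canonical processes via convex hull. \emph{High Dimensional Probability IX}, Birkh\"auser, 2023.

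\bibitem{LT} Lata{\l}a, R. and Tkocz, T. A note on suprema of canonical processes based on random variables with regular moments. \emph{Electron. J. Probab.} 20 (2015).

\bibitem{Oss} Ossiander, M. A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Ann. Probab.} 15 (1987), 897--919.

\bibitem{PP} Park, J. and Pham, H.~T. On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. \emph{Ann. of Math.} 199 (2024), 1293--1321.

\bibitem{Ran} Ransford, T. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{Tal} Talagrand, M. \emph{Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems}. 2nd ed., Springer, 2021.

\end{thebibliography}
\end{document}
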